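\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[definition]

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}_n}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ya}{Y^a}
\newcommand{\pih}{\hat\pi}
\newcommand{\muh}{\hat\mu}
\newcommand{\ph}{\hat\varphi}
\newcommand{\dr}{\hat\nu_{\mathrm{DR}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Short Proofs of the Doubly-Robust Error Bound\\ under Runtime Confounding}
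\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision support tools often have to predict the outcome of a decision without some of the confounders recorded in their training data. For this setting, Coston, Kennedy and Chouldechova bound the error of a doubly-robust predictor by the error of an oracle plus a product of nuisance errors, assuming a stable second-stage regression. We prove their theorem, as stated, by a single perturbation of the oracle's outcome, with no analysis of the nuisance estimates. The argument also shows that the stated stability conditions are too strong: they force the oracle error to be infinite. We therefore give a second short, self-contained proof under weaker stability conditions, which ordinary estimators satisfy. It yields the bound with explicit constants, and the constant on the product term is optimal.
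\end{abstract}

\section{Introduction}

A lender reviewing an application, or a case worker reviewing a hotline call, wants to know what would follow from a given decision. Historical records may contain every factor that drove past decisions, while the deployed model is allowed to see only some of them. Coston, Kennedy and Chouldechova \cite{ckc} call this \textbf{runtime confounding}. Their method builds a doubly-robust (DR) pseudo-outcome from all the recorded factors and regresses it on the permitted ones. Their main result \cite[Theorem 3.1]{ckc} bounds the pointwise error of this method by an oracle error plus a product of two nuisance errors.

The known proof has four components. It imports an oracle inequality for regression with estimated outcomes \cite[Theorem 1]{k20}, computes the conditional bias of the pseudo-outcome by iterated expectations, bounds that bias by Cauchy--Schwarz, and factors the bound using the independence of the nuisance estimates. We show that the theorem as stated needs none of the four. The reason is a defect in its stability hypothesis, so we also prove the bound with that defect removed.

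\textbf{Contributions:} We
(1) prove the theorem of \cite{ckc} in three lines by showing that its hypotheses make the oracle error infinite [\S~\ref{sec:stated}];
(2) prove the bound directly, with explicit constants, when stability is required only on a class of outcomes [\S~\ref{sec:direct}]; and
(3) show that this weaker requirement is met at the usual nonparametric rate, and that the constant on the product term cannot be lowered [\S~\ref{sec:examples}].
The new argument is (1). The proof of (2) condenses known ideas, credited below, into one identity and one triangle inequality. The appendix contains complete proofs, which invoke no result from the works we cite.

\subsection{Related work}

The closest earlier work is the 2020 preprint of Kennedy \cite{k20}, which introduced the two stability conditions and proved the corresponding bound for conditional treatment effects. His oracle inequality has been reused elsewhere, for instance in \cite{cas,cs}. Recentering the pseudo-outcome by its conditional bias, as we do in \S~\ref{sec:direct}, is the idea behind that inequality. Kennedy also remarks that features such as variance bounds enter the constants. Our restriction to a class of outcomes makes this remark formal.

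The published version \cite{k23} uses a different, asymptotic notion of stability and verifies it for linear smoothers. Rambachan, Coston and Kennedy \cite{rck} extend that notion to integrated error. These results have different hypotheses and a smoothed bias term. They do not give the finite-sample statement considered here, and our negative finding does not concern them. We know of no earlier proof that the 2020 conditions force infinite error.

Two further ingredients are classical. Our perturbation is the augmentation term of Robins, Rotnitzky and Zhao \cite{rrz}, used in the spirit of the Bahadur--Savage argument \cite{bs} that a sample can miss the part of a distribution that determines its mean. The factorization \eqref{eq:factor} is a textbook route to double robustness; see Ding \cite[Theorem 12.1]{ding}.

\section{Problem setting}\label{sec:setting}

An observation consists of runtime predictors $V$, confounders $Z$ seen only in training, a binary decision $A$, and an outcome $Y$. Fix a decision $a$ with potential outcome $\ya$, and write $I=\mathbb{I}\{A=a\}$. The target and the two nuisance functions are
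\[
\nu(v)=\E[\ya\mid V=v],\qquad \mu(V,Z)=\E[\ya\mid V,Z],\qquad \pi(V,Z)=\E[I\mid V,Z].
\]

\begin{definition}[Data]\label{def:data}
The observations are iid and satisfy the following.
\begin{condition}[Training Ignorability]\label{c:ign}
$\ya\perp A\mid V,Z$.
\end{condition}
\begin{condition}[Consistency]\label{c:con}
$IY=I\ya$.
\end{condition}
\begin{condition}[Positivity]\label{c:pos}
$\epsilon\le\pi(V,Z)\le1-\epsilon$ almost surely, for some $\epsilon>0$.
\end{condition}
\end{definition}
The further condition in \cite{ckc} that $\ya\not\perp A\mid V$ motivates the method, but the proofs do not need it.

We work at a fixed $v$ and write $\E_v$ for expectation over a fresh observation given $V=v$, with any fitted functions held fixed. The conditions above and the definitions of $\mu$ and $\pi$ are taken to hold under this conditional law, as they do for almost every $v$.

An \emph{outcome} is a real function $Q$ of $(V,Z,A,Y,\ya)$ with $\E_v|Q|<\infty$, and we assume that $\ya$ is one. As in \cite{k20}, a regression estimator $\En[Q\mid V=v]$ is a real measurable function of the $n$ sampled pairs $(V_i,Q_i)$. Its error on $Q$ is
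\[
\err(Q):=\E\Big[\big(\En[Q\mid V=v]-\E_v[Q]\big)^2\Big]\in[0,\infty].
\]

\begin{definition}[Stability]\label{def:stab}
Let $\cQ$ be a class of outcomes closed under adding constants. The estimator is \textbf{stable on $\cQ$} with constant $K<\infty$ if the following hold for all $R,Q\in\cQ$.
\begin{condition}[Shift]\label{c:shift}
$\En[Q+c\mid V=v]=\En[Q\mid V=v]+c$ for every $c\in\mathbb{R}$.
\end{condition}
\begin{condition}[Comparison]\label{c:comp}
If $\E_v[R]=\E_v[Q]$, then $\err(R)\le K\err(Q)$.
\end{condition}
\end{definition}
The stability conditions in the appendix of \cite{ckc} place no restriction on $R$ and $Q$, and that paper defines its implicit constants to be universal. They are thus the case in which $\cQ$ contains all outcomes.

\paragraph{Miscellaneous notation.} For a random variable $X$ we put $\norm{X}=(\E[X^2])^{1/2}$, averaging over all the training data. The symbol $\lesssim$ hides a constant factor. We drop the arguments $(V,Z)$ of the nuisance functions and take $0\cdot\infty=0$.

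\section{Prediction method and error bounds}\label{sec:bounds}

\subsection{The method: Doubly-robust (DR) approach}

Algorithm~\ref{alg:dr} recalls the procedure of \cite{ckc}. The first-stage learners are arbitrary, subject to $\E_v|\muh|<\infty$ almost surely.

\begin{algorithm}[ht]
\caption{The DR approach of \cite{ckc} with sample splitting}\label{alg:dr}
\begin{algorithmic}
\STATE \textbf{Input:} Independent samples $\cW^1,\cW^2,\cW^3$, each of size $n$.
\STATE \emph{Stage 1:} Fit $\muh$ on $\cW^1$ and $\pih$ on $\cW^2$. Form the pseudo-outcome $\ph=\dfrac{I}{\pih}(Y-\muh)+\muh$.
\STATE \emph{Stage 2:} On $\cW^3$, compute $\dr(v)=\En[\ph\mid V=v]$.
\end{algorithmic}
\end{algorithm}

The benchmark is the oracle $\tilde\nu(v)=\En[\ya\mid V=v]$, also computed on $\cW^3$, whose mean squared error is $\err(\ya)$. The nuisance errors are
\[
\delta_\pi(v)^2:=\E\big[\E_v[(\pih-\pi)^2]\big],\qquad
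\delta_\mu(v)^2:=\E\big[\E_v[(\muh-\mu)^2]\big].
\]

\begin{theorem}[Coston, Kennedy and Chouldechova]\label{thm:main}
If the second-stage estimator is stable on all outcomes, then
\begin{equation}\label{eq:main}
\E\Big[\big(\dr(v)-\nu(v)\big)^2\Big]\ \lesssim\ \E\Big[\big(\tilde\nu(v)-\nu(v)\big)^2\Big]+\delta_\pi(v)^2\,\delta_\mu(v)^2 .
\end{equation}
\end{theorem}

\subsection{The theorem as stated: Perturbing the oracle}\label{sec:stated}

The variable $1-I/\pi$ has conditional mean zero, so by the comparison condition, adding any multiple of it to $\ya$ costs at most a factor $K$ in error. But on a sample in which nobody received decision $a$, this variable equals $1$ throughout. By the shift condition, the fit then moves by the whole multiple. The two conditions can be reconciled in only one way.

\begin{proposition}\label{prop:inf}
If the second-stage estimator is stable on all outcomes, then $\E[(\tilde\nu(v)-\nu(v))^2]=\infty$.
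\end{proposition}

Theorem~\ref{thm:main} follows at once. The proof (\S~\ref{pf:main}) never refers to $\muh$ or $\pih$. It remains valid if $K$ depends on $n$, $v$ and the data distribution, and also if Condition~\ref{c:comp} is imposed only on pairs whose regression functions agree everywhere.

\subsection{A stronger theorem: Factoring the pseudo-outcome}\label{sec:direct}

Proposition~\ref{prop:inf} says that Theorem~\ref{thm:main}, read literally, gives no information. Applications, including the rate corollaries of \cite{ckc}, need the bound for estimators with finite error. It is enough to require stability on the outcomes that are actually regressed.

\begin{theorem}\label{thm:direct}
Suppose the second-stage estimator is stable with constant $K$ on some class $\cQ$ containing $\ya$, and that almost surely $\ph\in\cQ$ and $\pih\ge\epsilon$. Then
\begin{equation}\label{eq:direct}
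\norm{\dr(v)-\nu(v)}\ \le\ \sqrt K\,\norm{\tilde\nu(v)-\nu(v)}+\frac{\delta_\pi(v)\,\delta_\mu(v)}{\epsilon}.
\end{equation}
In particular, \eqref{eq:main} holds with constant $2\max\{K,\epsilon^{-2}\}$.
\end{theorem}

The bound $\pih\ge\epsilon$ is used in \cite{ckc} as well, where the proof appeals to positivity to control $1/\pih$. It is an explicit hypothesis in \cite[Theorem 2]{k20}, and Proposition~\ref{prop:sharp} shows that it cannot be omitted here.

The proof (\S~\ref{pf:direct}) does not use Proposition~\ref{prop:inf}. It compares $\ph$ with the oracle's outcome before taking any expectation:
\begin{equation}\label{eq:factor}
\ph-\ya=\Big(\frac{I}{\pih}-1\Big)\big(\ya-\muh\big).
\end{equation}
Ignorability makes these two factors independent given $(V,Z)$, so the product form of the bias can be read off. This replaces the ten-line bias calculation in \cite{ckc}.

\begin{corollary}\label{cor}
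If the hypotheses of Theorem~\ref{thm:direct} hold for almost every $v$ with the same $K$ and $\epsilon$, then, with $P_V$ the law of $V$,
\[
\E\int(\dr-\nu)^2\,dP_V\ \le\ 2K\,\E\int(\tilde\nu-\nu)^2\,dP_V+\frac{2}{\epsilon^2}\int\delta_\pi^2\,\delta_\mu^2\,dP_V .
\]
This bound and \eqref{eq:direct} also hold, with the same right-hand sides, for the cross-fitted predictor that averages $\dr$ over the three cyclic orderings of the samples.
\end{corollary}

\section{Examples}\label{sec:examples}

We first check that restricted stability holds for a standard local method.

\begin{proposition}\label{prop:knn}
Let $V$ be uniform on $[0,1]$, let $v\in[0,1]$, and let $\En$ average over the $k=\lfloor n^{2/3}\rfloor$ nearest neighbors of $v$. Let $\cQ$ consist of the outcomes with an $L$-Lipschitz regression function on $V$ and with $0<\sigma^2\le\var(Q\mid V)\le M^2$. Then $\En$ is stable on $\cQ$ with $K=(M^2+2L^2)/\sigma^2$, and $\err(Q)\le(M^2+2L^2)/k$ for all $Q\in\cQ$.
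\end{proposition}

When $\ya$ and $\ph$ lie in this class and $\pih\ge\epsilon$, Theorem~\ref{thm:direct} bounds the mean squared error by a constant times $n^{-2/3}+\delta_\pi(v)^2\delta_\mu(v)^2$.

We next ask how much the theorem could be improved. Consider the model
\begin{equation}\label{eq:toy}
V\text{ constant},\qquad Z\sim\mathrm{Bernoulli}(1/2),\qquad Y=\ya=Z,\qquad \pi=(1+Z)/3 .
\end{equation}

\begin{proposition}\label{prop:sharp}
In model \eqref{eq:toy} the following hold.
\begin{enumerate}
\item[(a)] For each $\epsilon\in(0,1/3]$, the coefficient $1/\epsilon$ in \eqref{eq:direct} cannot be lowered. Since the model does not depend on $\epsilon$, positivity of $\pi$ cannot replace the lower bound on $\pih$.
\item[(b)] If the constant in Condition~\ref{c:comp} may depend on the pair $(R,Q)$, though not on $n$, then \eqref{eq:main} can fail for every constant independent of $n$.
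\end{enumerate}
\end{proposition}

Part (b) explains why we restrict the class of outcomes instead of letting the constant vary freely with them.

\section{Conclusion}

As stated, the DR error bound of \cite{ckc} follows from one perturbation of the oracle's outcome, because stability on all outcomes excludes finite oracle error. The guarantee that the theorem was meant to express is nonetheless correct. It holds under stability on any class containing the potential outcome and the pseudo-outcome, and its proof takes only a few lines.

\appendix
\section{Proofs and derivations}

\subsection{Proof of Proposition~\ref{prop:inf} and Theorem~\ref{thm:main} (the theorem as stated)}\label{pf:main}

\begin{proof}
For $t\in\mathbb{R}$, the outcome $Q_t=\ya+t(1-I/\pi)$ has the same regression function as $\ya$. Let $B$ be the event that $I=0$ for every observation in $\cW^3$. Positivity gives $\p(B)\ge\epsilon^n>0$. On $B$ the sampled values of $Q_t$ are those of $\ya+t$, so $\En[Q_t\mid V=v]=\tilde\nu(v)+t$ by Condition~\ref{c:shift}. Therefore
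\begin{align*}
t^2\,\p(B)&\le\E\Big[\big(\En[Q_t\mid V=v]-\tilde\nu(v)\big)^2\Big]\\
&\le2\err(Q_t)+2\err(\ya)\\
&\le2(K+1)\err(\ya).
\end{align*}
The second line adds and subtracts the common mean $\nu(v)$, and the third is Condition~\ref{c:comp}. Since $t$ is arbitrary, $\err(\ya)=\infty$. This is the first term on the right of \eqref{eq:main}, so \eqref{eq:main} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct} (error under restricted stability)}\label{pf:direct}

\begin{proof}
Condition on $(\cW^1,\cW^2)$, which fixes $\ph$ and leaves $\cW^3$ iid, and put $r=\E_v[\ph-\ya]$. Consistency gives \eqref{eq:factor}. By ignorability its two factors are independent given $(V,Z)$, with means $(\pi-\pih)/\pih$ and $\mu-\muh$. Hence, by $\pih\ge\epsilon$ and Cauchy--Schwarz,
\begin{equation}\label{eq:r}
r^2=\Big(\E_v\Big[\frac{\pi-\pih}{\pih}\,(\mu-\muh)\Big]\Big)^2\le\epsilon^{-2}\,\E_v[(\pih-\pi)^2]\;\E_v[(\muh-\mu)^2].
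\end{equation}
The outcome $\ph-r\in\cQ$ has mean $\nu(v)$ at $v$, so $\err(\ph-r)\le K\err(\ya)$ by Condition~\ref{c:comp}. Now averaging over all three samples,
\begin{align*}
\norm{\dr(v)-\nu(v)}&\le\big\lVert\En[\ph-r\mid V=v]-\nu(v)\big\rVert+\norm{r}\\
&\le\sqrt K\,\norm{\tilde\nu(v)-\nu(v)}+\delta_\pi(v)\,\delta_\mu(v)/\epsilon .
\end{align*}
The first line is Condition~\ref{c:shift} with the triangle inequality. The second takes expectations of the two conditional bounds, using that the factors on the right of \eqref{eq:r} come from independent samples.
\end{proof}

\subsection{Proof of Corollary~\ref{cor} (integrated error and cross-fitting)}

\begin{proof}
Each cyclic ordering satisfies \eqref{eq:direct} with the same right-hand side, so the average does too, by the triangle inequality. For either predictor, square \eqref{eq:direct}, use $(x+y)^2\le2x^2+2y^2$, and integrate over $v$.
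\end{proof}

\subsection{Proof of Proposition~\ref{prop:knn} (nearest neighbors)}

\begin{proof}
Let $D$ be the distance from $v$ to its $k$th nearest neighbor. Since $\p(|V-v|\le s)\ge s$ for $s\in[0,1]$, $D$ is stochastically dominated by the $k$th smallest of $n$ independent uniform variables. Thus
\[
\E[D^2]\le\frac{k(k+1)}{(n+1)(n+2)}\le\frac{2k^2}{n^2}\le\frac2k .
\]
Given $V_1,\dots,V_n$, the fit of any $Q\in\cQ$ has absolute bias at most $LD$ and variance between $\sigma^2/k$ and $M^2/k$. So $\sigma^2/k\le\err(Q)\le(M^2+2L^2)/k$, which gives Condition~\ref{c:comp}. Condition~\ref{c:shift} holds because the fit is an average.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp} (limits of the bound)}

\begin{proof}
(a) Let $\En$ be the sample mean, so that $\err(Q)=\var(Q)/n$. It is stable with $K=9$ on $\cQ=\{Q:1/4\le\var(Q)\le9/4\}$, a class containing $\ya$. Take the nonrandom estimates $\pih=\epsilon$ and $\muh=Z-\epsilon(\pi-\epsilon)$. By \eqref{eq:factor},
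\[
\ph=Z+(I-\epsilon)(\pi-\epsilon),\qquad \E[\ph\mid Z]=Z+(\pi-\epsilon)^2 .
\]
Here $\ph\in[-1,2]$, and the two values of $\E[\ph\mid Z]$ differ by at least $1$, so $\ph\in\cQ$. Since $\delta_\mu=\epsilon\,\delta_\pi$, the bias of $\dr$ is
\[
\E[(\pi-\epsilon)^2]=\delta_\pi^2=\delta_\pi\delta_\mu/\epsilon>0 .
\]
The left side of \eqref{eq:direct} is at least this bias for every $n$, while the oracle term tends to zero as $n\to\infty$.

(b) Let $\En$ be the sample mean plus $n^{-1/2}$. Condition~\ref{c:shift} holds and $\err(Q)=(1+\var(Q))/n$. Every outcome in this model is bounded, so the ratio of any two errors is finite and does not depend on $n$. Take $\pih=\pi$ and $\muh=\mu+n$, which gives $\ph=Z+n(1-I/\pi)$. The left side of \eqref{eq:main} is at least $n\var(I/\pi)$ and tends to infinity, while the right side equals $5/(4n)$.
\end{proof}

\end{document}
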